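\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\crs}{\operatorname{cr}}

\begin{document}
\title{Optimal relative crossing numbers in three and higher dimensions\\ via sleeping experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spanning trees on $n$ points in $\R^d$ in which a hyperplane that cuts off few points crosses few edges. Har-Peled and Sharir constructed such trees in the plane and left the case $d\ge3$ open. We show that, for every $d\ge 3$, there is a single spanning path such that every hyperplane with $k$ points on one side crosses $O(\min\{k,\;n^{1-1/d}\sqrt{k/n}\})$ edges. The best previous exponent of $k/n$, due to Sharir and Zaban, was $1/(d(d-1))$. In even dimensions our bound is optimal for every $k$. In odd dimensions it is optimal for every $k$ among guarantees that retain the classical $O(n^{1-1/d})$ bound. Without that requirement, small and large halfspaces are in conflict, and we determine the entire trade-off: up to constants for odd $d\ge5$, and up to a logarithmic factor for $d=3$. In particular, no bound of the planar form $k^{1-\varepsilon}n^{o(1)}$ holds in $\R^3$. Our construction treats halfspaces as overlapping subgroups and serves them simultaneously through sleeping experts, following an idea of Blum and Lykouris. Its main geometric ingredient is a weighted upper bound theorem for polytopes.
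\end{abstract}

\section{Introduction}
\label{sec:intro}
Every set of $n$ points in $\R^d$ has a spanning tree of which any hyperplane crosses $O(n^{1-1/d})$ edges \cite{CW89,Wel92}. This fact underlies many results on range searching, discrepancy, and geometric approximation. The bound is tight, but it gives all hyperplanes the same guarantee. For a halfspace that contains few points, it can exceed the number of points in the halfspace. Such halfspaces are the difficult ones whenever the goal is a small relative error or an output-sensitive cost.

For this reason, Har-Peled and Sharir \cite{HS11} introduced spanning trees with small \emph{relative crossing number}. They showed that every planar point set has one tree such that, for all $k\le n/2$, a line with $k$ points on one side crosses $O(\sqrt k\log(n/k))$ edges. They posed the extension to three and higher dimensions as an open problem, and in $\R^3$ they used a separate structure for each scale of $k$. Sharir and Zaban \cite{SZ13} later obtained a single tree in $\R^d$ with the bound
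\begin{equation}\label{eq:SZ}
O\Big(n^{1-1/d}\,(k/n)^{\frac{1}{d(d-1)}}\,\log^{\frac{2}{d-1}}(n/k)\Big).
\end{equation}
In $\R^3$ this is about $n^{1/2}k^{1/6}$, whereas a tree designed for one value of $k$ achieves about $k^{2/3}$. This leaves the question of what a single tree can achieve.

In this work, we view this as a question about fairness to overlapping groups. Each halfspace is a group, each edge affects many groups, and each group asks for a guarantee in terms of its own size. Blum and Lykouris \cite{BL20} faced the same requirement in online prediction. Their idea is to represent each group by sleeping experts, so that its regret is governed by the rounds that concern it and not by the length of the whole process. We bring this idea to the construction of spanning trees.

\subsection{Our contribution}
We build the tree one edge at a time and give each halfspace its own allowance of crossings in each round. A sleeping experts argument (Theorem~\ref{thm:reduction}) keeps every halfspace within a constant factor of its total allowance, up to an additive $O(\log n)$. It requires only that each \emph{weighted average} of the allowances can be met by some edge. The geometric task is to verify this for weights that mix halfspaces of very different sizes. We do so through an upper bound theorem for polytopes with weighted facets (Lemma~\ref{lem:ubt}), and obtain the following.

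\begin{informal}[Theorem~\ref{thm:main}]
For $d\ge3$, every set of $n$ points in $\R^d$ has a spanning path such that, for all $k$, every hyperplane with $k$ points on one side crosses $O(\min\{k,\sqrt k\,n^{1/2-1/d}\})$ edges.
\end{informal}

This raises the exponent of $k/n$ in \eqref{eq:SZ} to $1/2$ and removes the logarithm. In $\R^3$ the bound is $O(k^{1/2}n^{1/6})$. It improves on the trivial $O(k)$ once $k\gg n^{1/3}$, whereas \eqref{eq:SZ} needs $k\gg n^{3/5}$. We then show that it is the right bound.

\begin{informal}[Theorem~\ref{thm:lower} and Corollary~\ref{cor:consequences}]
In even dimensions the bound above is optimal for every $k$. In odd dimensions it is optimal for every $k$ among all guarantees that are $O(n^{1-1/d})$ for every hyperplane.
\end{informal}

The condition in odd dimensions is needed, since small halfspaces can be served better at the expense of large ones. The possible compromises form a family with one parameter.

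\begin{informal}[Theorems~\ref{thm:tradeoff} and~\ref{thm:lower}]
In odd dimensions, a bound $f(k)$ can be guaranteed for all $k$ simultaneously if and only if there is a $\tau\in[1,n^{1/d}]$ such that
\[
f(k)\ \ge\ \min\Big\{k,\ \frac k\tau+\sqrt{kn}\,\Big(\frac\tau n\Big)^{\frac1{d-1}}\Big\}\qquad\text{for all }k.
\]
This holds up to constant factors for $d\ge5$, and up to a factor $O(\log n)$ for $d=3$.
\end{informal}

One consequence is that the direct analogue of the planar theorem is false. In $\R^3$ no bound $k^{2/3}\operatorname{polylog}n$, or even $k^{0.99}n^{o(1)}$, can hold for all $k$ at once.

\subsection{Related work}
Spanning trees with low crossing number are classically built by iterative reweighting \cite{CW89,Wel92}. That analysis compares every hyperplane with one common growth rate, and so gives one common bound. The relative bounds of \cite{HS11,SZ13} come from partitions of sets of shallow points. For a single scale of $k$, one has Matou\v{s}ek's shallow partition theorem \cite{Mat92} and the shallow packing lemma \cite{Ezr16,DEG16,Mus16}. The latter yields size-sensitive bounds on discrepancy \cite{Ezr16,DEG16}. Applied to a mixture of halfspaces of different sizes, however, it gives a bound in terms of their average size. We need the average of the square roots of the sizes, which can be much smaller.

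Our geometric argument builds on several known ones. The first part of Lemma~\ref{lem:ubt} adds weights to Seidel's proof of the asymptotic upper bound theorem \cite{Sei95}. The second part uses a shadow inequality for faces of polytopes, which follows from Stanley's hard Lefschetz theorem \cite{Sta80} and goes back to Kalai \cite{Kal91}. We pass from polytopes to arrangements by the sampling method of Clarkson and Shor \cite{CS89}, with a different rate for each halfspace. We then use Haussler's packing argument \cite{Hau95}, in Chazelle's version (see \cite{Mat99}), in the way that Mustafa \cite{Mus16} uses it for a single scale. Our lower bounds represent orthants by halfspaces, as in Pach and Tardos \cite{PT13}.

Sleeping experts originate in \cite{Blu97,FSSW97}. The potential argument we use, in which the total weight never increases, follows Blum and Mansour \cite{BM07}, with the linear update of \cite{CMS07,GSV14}. The use of these algorithms to give each of many overlapping groups a guarantee at its own scale is due to Blum and Lykouris \cite{BL20}, who do not consider geometric problems. They also show that some objectives can be met for each group separately but not for overlapping groups together. Our results in odd dimensions exhibit the same phenomenon.

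\section{Basic model}
\label{sec:model}
Throughout, $d\ge3$ is fixed, $m=\lfloor d/2\rfloor$, and $[n]=\{1,\dots,n\}$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d$.

\paragraph{Groups and crossings.} Let $P$ be a set of $n\ge2$ points in $\R^d$, not necessarily in general position. A \emph{group} is a nonempty set $g=P\cap h$, where $h$ is an open halfspace. We always choose $h$ so that its boundary avoids $P$. The family $\G$ of groups has size $N=O(n^d)$. A pair of points \emph{crosses} $g$ if exactly one of them is in $g$. Given a spanning tree on $P$, we write $\crs(g)$ for the number of its edges that cross $g$. If $g$ is the set of points strictly on one side of a hyperplane, the hyperplane strictly separates the endpoints of at most $\crs(g)$ edges, with equality if it avoids $P$.

\paragraph{Relative guarantees.} We want to know which bounds in terms of $|g|$ are possible.
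\begin{definition}
A nondecreasing function $f:[n]\to\R$ is \emph{achievable} if every set of $n$ points in $\R^d$ has a spanning tree with $\crs(g)\le f(|g|)$ for all groups $g$.
\end{definition}
A vertex of the convex hull forms a group by itself, so every achievable $f$ satisfies $f\ge1$. The functions that appear in our results are
\[
\Phi(k)=\min\big\{k,\ \sqrt k\,n^{1/2-1/d}\big\}
\qquad\text{and}\qquad
\Phi_\tau(k)=\min\Big\{k,\ \frac k\tau+\sqrt{kn}\,\Big(\frac\tau n\Big)^{\frac1{d-1}}\Big\},
\]
where $1\le\tau\le n^{1/d}$. For $\tau=n^{1/d}$ we have $\Phi\le\Phi_\tau\le2\Phi$.

\paragraph{From trees to paths.} List the points in the order in which a depth-first traversal of a tree first visits them. The traversal uses each edge twice, and shortcuts do not increase the number of crossings. Each point lies on at most two edges of the resulting path. Hence the number of path edges that cross $g$ is at most
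\begin{equation}\label{eq:path}
2\min\{|g|,\ \crs(g)\}.
\end{equation}

\section{Sleeping experts and relative crossing numbers}
\label{sec:upper}
In this section, we first reduce the construction of a tree to the choice of a single edge. We then show how to choose that edge and derive our upper bounds.

\subsection{Spanning trees via sleeping experts}
\begin{definition}
Let $Q\subseteq P$ with $|Q|\ge2$. An \emph{allowance} $c:\G\to[0,\infty)$ is \emph{feasible for $Q$} if, for all weights $w:\G\to[0,\infty)$, there are distinct $x,y\in Q$ such that
\[
\sum_{g:\ \{x,y\}\text{ crosses }g}w(g)\ \le\ \sum_{g\in\G}w(g)\,c(g).
\]
\end{definition}
The allowance plays the role that the loss of a group's own predictor plays in \cite{BL20}. There, the learner meets any weighted average of these losses by following a random predictor. Here, feasibility has to come from geometry.

\paragraph{The algorithm.} Start with $Q_n=P$ and $w(g)=1$ for all $g$. In round $s=n,n-1,\dots,2$, we have a set $Q_s$ of $s$ points and an allowance $c_s$ that is feasible for it.
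\begin{enumerate}
\item A group \emph{sleeps} if it has no point in $Q_s$ or if $c_s(g)>1$. All other groups are \emph{awake}.
\item Choose a pair in $Q_s$ that minimizes the total weight of the awake groups it crosses. Add it as an edge, and delete one of its endpoints from $Q_s$ to obtain $Q_{s-1}$.
\item Let $\ell_s(g)\in\{0,1\}$ indicate whether this edge crosses $g$. For every awake $g$, multiply $w(g)$ by $1+(\ell_s(g)-c_s(g))/2$.
\end{enumerate}
Each deleted point is joined to a point that outlasts it, so the edges form a spanning tree.

\begin{theorem}\label{thm:reduction}
The resulting tree satisfies $\crs(g)\le3\sum_{s=2}^nc_s(g)+4\ln N$ for every $g\in\G$.
\end{theorem}
\begin{proof}
The weights remain positive. Apply feasibility to the current weights, with the sleeping groups given weight zero. This shows that $\sum_{g\text{ awake}}w(g)(\ell_s(g)-c_s(g))\le0$. The total weight therefore never increases, and every final weight is at most $N$.

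Fix $g$ and drop it from the notation. When $g$ is awake, $|\ell_s-c_s|\le1$, and so $(\ell_s-c_s)^2\le\ell_s+c_s$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
\ln N\ \ge\sum_{s:\ g\text{ awake}}\ln\Big(1+\frac{\ell_s-c_s}2\Big)\ \ge\sum_{s:\ g\text{ awake}}\frac{\ell_s-3c_s}{4}.
\]
When $g$ sleeps, either $\ell_s=0$ or $c_s>1$, so $\ell_s\le c_s$. Adding these rounds gives the claim.
\end{proof}

\subsection{Feasible allowances for halfspaces of all sizes}
\paragraph{A weighted upper bound theorem.} Let $\Pi$ be a simple $d$-polytope, so that each vertex $v$ lies on a set $F(v)$ of exactly $d$ facets. Give each facet $\varphi$ a weight $a_\varphi\ge0$. For a set $S$ of facets write $a_S=\prod_{\varphi\in S}a_\varphi$, and let $e_j=\sum_{|S|=j}a_S^2$, with $e_0=1$.

\begin{lemma}\label{lem:ubt}
In every dimension,
\[
\sum_va_{F(v)}\ \le\ \sum_{j=0}^d\sqrt{e_j\,e_{d-j}}.
\]
If $d$ is odd and all weights are at most $\tau$, then also
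\[
\sum_va_{F(v)}\ \le\ O(\tau)\sum_{j=0}^{d-1}\sqrt{e_j\,e_{d-1-j}}.
\]
\end{lemma}
\begin{proof}
Fix a linear function that takes distinct values on the vertices. For each $\varphi\in F(v)$, exactly one edge at $v$ is not contained in $\varphi$. Put $\varphi$ in $I(v)$ if the function decreases along this edge from $v$, and in $J(v)$ otherwise. Consider the face obtained by intersecting the facets in $I(v)$, which is $\Pi$ if $I(v)$ is empty. The function increases along all edges of this face at $v$, so $v$ is its unique minimum. Hence $v\mapsto I(v)$ is injective, and symmetrically so is $v\mapsto J(v)$. By the Cauchy--Schwarz inequality,
\[
\sum_{v:\ |I(v)|=j}a_{I(v)}\,a_{J(v)}\ \le\ \sqrt{e_j\,e_{d-j}}.
\]
Summing over $j$ proves the first bound.

For the second bound, let $\Delta$ consist of all subsets of the sets $F(v)$. This is the boundary complex of the simplicial polytope dual to $\Pi$. Let $L=(d+1)4^d$. We claim that, for $d/2<i\le d$, each $i$-element set $S\in\Delta$ can be assigned an $(i-1)$-element subset $\psi(S)$ so that no subset is used more than $L$ times.

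Let $R$ be the face ring of $\Delta$. This is the real polynomial ring with one variable per facet of $\Pi$, modulo the monomials whose support is not in $\Delta$. Write $R_i$ for its part of degree $i$. Stanley's theorem \cite{Sta80} gives linear forms $\theta_1,\dots,\theta_d,\omega$ such that, in $R/(\theta_1,\dots,\theta_d)$, multiplication by $\omega^{d-2j}$ is a bijection from degree $j$ to degree $d-j$ for all $0\le j\le d/2$. Taking $j=d-i$ gives
\[
R_i=\omega R_{i-1}+\theta_1R_{i-1}+\dots+\theta_dR_{i-1}.
\]
Let $\mathcal S$ be a nonempty family of $i$-element sets in $\Delta$, and let $\partial\mathcal S$ be the family of their $(i-1)$-element subsets. The face ring $R'$ of the complex generated by $\mathcal S$ is a quotient of $R$, so $\dim R'_i\le(d+1)\dim R'_{i-1}$. The nonzero monomials form a basis of $R'$, so $\dim R'_i\ge|\mathcal S|$. Each nonzero monomial of degree $i-1$ has its support inside a member of $\partial\mathcal S$, and each member accounts for at most $4^d$ such monomials. Thus $|\mathcal S|\le L|\partial\mathcal S|$. Hall's theorem, with $L$ copies of each subset, proves the claim.

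Now let $d=2m+1$. If $|I(v)|=j\le m$, then $|J(v)|>d/2$ and $a_{F(v)}\le\tau\,a_{I(v)}\,a_{\psi(J(v))}$. By Cauchy--Schwarz, these vertices contribute at most $\tau\sqrt{e_j\cdot Le_{d-1-j}}$. Every other vertex has $|J(v)|\le m$ and is handled symmetrically.
\end{proof}

\paragraph{The allowances.} Lemma~\ref{lem:ubt} lets us count cells in an arrangement while treating each halfspace at its own scale. This gives the following.

\begin{theorem}\label{thm:allowance}
There is a constant $C$ with the following property. Let $Q\subseteq P$ have $s\ge2$ points, and let $p_g=|g\cap Q|/s$. Let $1\le\tau\le\sigma$ satisfy $\tau\sigma^{d-1}\le s$, with $\tau=\sigma$ if $d$ is even. Then the allowance
\[
c(g)=C\Big(\frac{p_g}\tau+\frac{\sqrt{p_g}}\sigma+\frac1{\sigma^2}\Big)
\]
is feasible for $Q$.
\end{theorem}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:allowance}. It has three steps.
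\begin{enumerate}
\item Sample groups according to the weights, with sample size inversely proportional to the average allowance. Let a sampled group $g$ put a load of $1/\min\{\tau,1+\sigma\sqrt{p_g}\}$ on each of its points. Most points receive a total load of at most $1$.
\item By Lemma~\ref{lem:ubt}, these points occupy only $O(\tau\sigma^{d-1})$ cells of the sampled arrangement, in expectation.
\item Many points must then share cells. A packing argument finds a pair whose probability of crossing a new random group is at most a constant divided by the sample size.\qedhere
\end{enumerate}
\end{proof}

\subsection{The resulting guarantees}
\paragraph{First guarantee: square-root scaling.} Taking $\tau=\sigma$ in every round gives our main bound.

\begin{theorem}\label{thm:main}
For $d\ge3$, every set of $n$ points in $\R^d$ has a spanning path with $\crs(g)=O(\Phi(|g|))$ for all groups $g$.
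\end{theorem}
\begin{proof}
In round $s$, use Theorem~\ref{thm:allowance} with $\tau=\sigma=s^{1/d}$. A group of size $k$ has $p_g\le\sqrt{p_g}\le\sqrt{k/s}$. By Theorem~\ref{thm:reduction}, the tree satisfies
\[
\crs(g)=O\Big(\sum_{s=2}^n\big(\sqrt k\,s^{-1/2-1/d}+s^{-2/d}\big)+\log n\Big)=O\big(\sqrt k\,n^{1/2-1/d}+n^{1-2/d}\big),
\]
where we used $d\ge3$. Convert the tree to a path and apply \eqref{eq:path}. If $k\ge n^{1-2/d}$, the first term dominates and equals $\Phi(k)$. Otherwise $\Phi(k)=k$, and at most $2k$ edges of the path cross $g$.
\end{proof}
The construction is deterministic. For fixed $d$ it uses polynomially many arithmetic operations, since each round examines $O(n^2)$ pairs and $O(n^d)$ groups.

\paragraph{Second guarantee: favoring small groups.} In odd dimensions we may take $\tau<\sigma$. This lowers the allowances of small groups and raises those of large groups.

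\begin{theorem}\label{thm:tradeoff}
Let $d$ be odd and $1\le\tau\le n^{1/d}$. Every set of $n$ points in $\R^d$ has a spanning path such that, for all groups $g$, we have $\crs(g)=O(\Phi_\tau(|g|))$ if $d\ge5$, and $\crs(g)=O(\Phi_\tau(|g|)\log n)$ if $d=3$.
\end{theorem}
\begin{proof}[Proof sketch]
For $d\ge5$ we let the parameter $\tau$ of Theorem~\ref{thm:allowance} grow as points are deleted, so that the early rounds dominate the total allowance. For $d=3$ each halving of the point set contributes at most the same amount. The calculation is in Appendix~\ref{app:tradeoff}.
\end{proof}

\section{Impossibility results for overlapping halfspaces}
\label{sec:lower}
In this section, we show that the guarantees above are the best possible.

\paragraph{The source of the conflict.} Place $q$ vertical columns in convex position in $\R^3$, each with points at heights $1,\dots,u$, so that $n=qu$. Each column is a group of size $u$. If at least half of the edges join different columns, some column is crossed by $\Omega(u)$ edges. Otherwise half of the edges are vertical, and some horizontal plane crosses $\Omega(n/u)$ of them. The next lemma extends this example by taking products.

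\begin{lemma}\label{lem:product}
Let $f$ be achievable. Let $q,r,t,u$ be positive integers such that $r$ divides $q$, $u=1$ if $d$ is even, and $\nu=(qt^2)^mu\le n$. Then
\[
\nu-1\ \le\ 2mqt\,f(\nu/q)+ru\,f(\nu/r).
\]
If $u=1$, the last term may be omitted.
\end{lemma}
\begin{proof}
Map $z\in\Z^d$ to $((d+1)^{z_1},\dots,(d+1)^{z_d})$. For $b\in\Z^d$, the halfspace
\[
\Big\{\xi\in\R^d:\ \sum_{j=1}^d\xi_j\,(d+1)^{-b_j}<d+\tfrac12\Big\}
\]
contains the image of $z$ if and only if $z\le b$ coordinatewise. It therefore suffices to use integer points and orthants $\{z\le b\}$.

Let $X=([q]\times[t]\times[t])^m\times[u]$, which has $\nu$ elements. Embed $X$ in $\Z^d$ by sending the $j$-th triple $(i_j,x_j,y_j)$ to the two coordinates $(i_jt+x_j,\ -i_jt+y_j)$. If $d$ is odd, the last entry, which we call the height, is the last coordinate.

For $i\le i'$, bounding the $j$-th pair of coordinates by $(i't+t,\ -it+t)$ selects the points with $i\le i_j\le i'$. For $x,y\in[t]$, bounding it by $(it+x,\ -it+y)$ selects the points with $i_j=i$, $x_j\le x$, and $y_j\le y$. Orthants thus cut out the following subsets of $X$.
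\begin{itemize}
\item \emph{Small groups:} $\{i_j=i,\ x_j\le l\}$ and $\{i_j=i,\ y_j\le l\}$, for $j\in[m]$, $i\in[q]$, and $l\in[t]$. There are at most $2mqt$ of them, each of size at most $\nu/q$.
\item \emph{Large groups} (only if $u>1$): $\{i_1\in B,\ \text{height}\le l\}$, where $B$ is one of $r$ equal intervals partitioning $[q]$, and $l\in[u]$. There are $ru$ of them, each of size at most $\nu/r$.
\end{itemize}
Add $n-\nu$ integer points that lie outside all of these orthants.

Two points of $X$ that differ in some triple cross a small group. Two points that differ only in height cross a large group. A point of $X$ and an added point cross a small group. Any spanning tree has at least $\nu-1$ edges with an endpoint in $X$, and each of them crosses a listed group. Summing $\crs(g)\le f(|g|)$ over the listed groups proves the inequality.
\end{proof}

It is convenient to restate this in terms of $\gamma(k)=k/f(k)$, the factor gained over the trivial bound. Let $C_0=(2m+1)4^{m+2}$.

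\begin{lemma}\label{lem:gain}
Let $f$ be achievable and suppose that $\gamma(k)\ge C_0$. Then $(\gamma(k)^2n/k)^m=O(n)$. If moreover $d$ is odd, $k\le K\le n$, and $\gamma(K)\ge C_0$, then
\begin{equation}\label{eq:two}
\big(\gamma(k)^2\,n/k\big)^m\,\gamma(K)=O(n).
\end{equation}
\end{lemma}
\begin{proof}
Since $f\ge1$, we have $n\ge k\ge C_0$. Let $q$ be the power of two in $[n/k,2n/k)$.

We first show that $q^m\le n$. This is clear for $m=1$. Suppose that $m\ge2$ and $q^m>n$, so that $(k/2)^m<n^{m-1}$. Then $\bar q=\lfloor(k/2)^{1/(m-1)}\rfloor$ satisfies $\bar q\ge2$, $\bar q^{\,m}\le n$, and $k/2^m\le\bar q^{\,m-1}\le k$. Lemma~\ref{lem:product}, with $\bar q$ in place of $q$ and $r=t=u=1$, gives
\[
f(k)\ \ge\ \frac{\bar q^{\,m}-1}{2m\bar q}\ \ge\ \frac{k}{m2^{m+2}}.
\]
This contradicts $\gamma(k)\ge C_0$.

To prove \eqref{eq:two}, let $r$ be the power of two in $[n/K,2n/K)$. It divides $q$. Set $t^*=\lfloor\gamma(k)/C_0\rfloor$ and $u^*=\lfloor\gamma(K)/C_0\rfloor$, both of which are at least $1$. It suffices to show that $(q(t^*)^2)^mu^*\le n$.

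Suppose not, and move $(t,u)$ from $(1,1)$ to $(t^*,u^*)$ by unit increments. The value $\nu=(qt^2)^mu$ starts at $q^m\le n$ and grows by a factor of at most $4^m$ per step. At some step, therefore, $n/4^m<\nu\le n$. There $\nu/q\le k$ and $\nu/r\le K$, so Lemma~\ref{lem:product} yields
\[
\frac{n}{2\cdot4^m}\ \le\ \nu-1\ \le\ 2mqt\,\frac{k}{\gamma(k)}+ru\,\frac{K}{\gamma(K)}\ \le\ \frac{(4m+2)\,n}{C_0}.
\]
This contradicts the choice of $C_0$. The first assertion follows from the same argument with $r=u^*=1$ and the term involving $K$ omitted.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $f$ be achievable. If $d$ is even, then $f(k)=\Omega(\Phi(k))$ for all $k\in[n]$. If $d$ is odd, there is a $\tau\in[1,n^{1/d}]$ such that $f(k)=\Omega(\Phi_\tau(k))$ for all $k\in[n]$.
\end{theorem}
\begin{proof}
If $\gamma(k)<C_0$, then $f(k)>k/C_0$, and both bounds hold at $k$ whatever the value of $\tau$. We thus consider only those $k$ with $\gamma(k)\ge C_0$, and we may assume that one exists.

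For $d=2m$, Lemma~\ref{lem:gain} gives $\gamma(k)=O(n^{1/d}\sqrt{k/n})$. Equivalently, $f(k)=\Omega(\sqrt k\,n^{1/2-1/d})$.

For $d=2m+1$, let $K\in[n]$ maximize $\gamma$, and set $\tau=\min\{\gamma(K),n^{1/d}\}$. Applying \eqref{eq:two} with $k=K$ gives $\gamma(K)=O(n^{1/d})$. Hence $\gamma(k)\le\gamma(K)=O(\tau)$, which means that $f(k)=\Omega(k/\tau)$. For $k\le K$, the bound \eqref{eq:two} and $\gamma(K)\ge\tau$ give
\[
\gamma(k)^2\,n/k=O\big((n/\tau)^{1/m}\big).
\]
This also holds for $k>K$, because then $\gamma(k)^2/k\le\gamma(K)^2/K$. Rearranging gives $f(k)=\Omega(\sqrt{kn}\,(\tau/n)^{1/(d-1)})$. The two lower bounds on $f(k)$ together prove the claim.
\end{proof}

\begin{corollary}\label{cor:consequences}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] If $f$ is achievable and $f(n)\le An^{1-1/d}$ with $A\ge1$, then $f(k)=\Omega(A^{-1/(d-1)}\Phi(k))$ for all $k$.
\item[(b)] For fixed $\varepsilon\in(0,1)$ and large $n$, no bound of the form $k^{1-\varepsilon}n^{o(1)}$ is achievable.
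\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate for even $d$. For odd $d$, take $\tau$ from Theorem~\ref{thm:lower}. Since $\Phi_\tau(n)\ge n/\tau$, we have $\tau=\Omega(n^{1/d}/A)$. Therefore $(\tau/n)^{1/(d-1)}=\Omega(A^{-1/(d-1)}n^{-1/d})$, which gives the claim.

For part (b), a bound that is achievable in $\R^d$ is also achievable in $\R^3$, so let $d=3$. Take $k=\lceil n^{\varepsilon/2}\rceil$ and $K=n$. Both gains exceed $C_0$ for large $n$. The left side of \eqref{eq:two} is then at least $n^{1+\varepsilon/2-o(1)}$, a contradiction.
\end{proof}

\paragraph{Discussion.} In even dimensions, the lower bound at $k$ uses only groups of size at most $k$. The path of Theorem~\ref{thm:main} thus gives every size, up to a constant, the worst-case guarantee that a tree built for that size alone could give. This parallels the individual rationality property of \cite{BL20}. In odd dimensions there is no such tree. For $d=3$ we have $\Phi_\tau(k)=\min\{k,\ k/\tau+\sqrt{k\tau}\}$. Groups of size $k$ prefer $\tau=k^{1/3}$, which gives them about $k^{2/3}$ crossings, but one value of $\tau$ must serve all sizes.

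\section{Conclusions}
\label{sec:conclusions}
We have determined the relative crossing number of spanning trees in every dimension $d\ge3$. Among guarantees that keep the classical $O(n^{1-1/d})$ bound, the best one is $\Theta(\min\{k,\sqrt k\,n^{1/2-1/d}\})$. Sleeping experts reduce the simultaneous guarantee to a statement about one edge and one weighting of the halfspaces, and the weighted upper bound theorem proves that statement.

Two questions remain. For $d=3$, our description of the other achievable guarantees is tight only up to a factor $O(\log n)$. Also, our path expresses a group of size $k$ as a union of $O(\Phi(k))$ intervals, but we give no fast way to find these intervals. A version of Theorem~\ref{thm:main} for simplicial partitions would be a natural step towards output-sensitive range counting with the same bound.

\appendix
\section{Proof of Theorem~\ref{thm:allowance}}
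\label{app:allowance}
\paragraph{Theorem~\ref{thm:allowance} restated.} Let $Q\subseteq P$ have $s\ge2$ points, and let $p_g=|g\cap Q|/s$. Let $1\le\tau\le\sigma$ satisfy $\tau\sigma^{d-1}\le s$, with $\tau=\sigma$ if $d$ is even. Define
\[
b(g)=\frac{p_g}\tau+\frac{\sqrt{p_g}}\sigma+\frac1{\sigma^2}.
\]
Then $Cb$ is feasible for $Q$, where $C$ depends only on $d$.

We first prove two lemmas. In both, $\mu$ is a probability distribution on $\G$, and $g_1,\dots,g_M$ are $M\ge0$ independent samples from it. The \emph{pattern} of a point $x\in Q$ is the vector $(\mathbf 1\{x\in g_i\})_{i\in[M]}$.

\begin{lemma}\label{lem:light}
Let $a:\G\to[1,\tau]$ and $\Lambda=d+1+M\,\E_{g\sim\mu}[a(g)]$. Call $x\in Q$ \emph{light} if $\sum_{i:\,x\in g_i}1/a(g_i)\le1$. The expected number of distinct patterns of light points is $O(\Lambda^{d/2})$. If $d$ is odd, it is also $O(\tau\Lambda^{(d-1)/2})$.
\end{lemma}
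\begin{proof}
Fix the sample and write $a_i=a(g_i)$. Choose a closed simplex $S$ with $P$ in its interior, and open halfspaces $h_i$ with $P\cap h_i=g_i$ whose boundaries avoid $P$. After a small perturbation, the $M+d+1$ bounding hyperplanes are in general position. Give the facets of $S$ weight $1$, and give the boundary of $h_i$ weight $a_i$.

Call a vertex $v\in S$ of this arrangement light if $\sum_{i:\,v\in h_i}1/a_i\le1$. Distinct patterns of light points correspond to distinct cells inside $S$. Each such cell has a vertex. That vertex is light, because every $h_i$ containing it contains the whole cell. A vertex is incident to at most $2^d$ cells, so it suffices to count light vertices.

Keep each $h_i$ independently with probability $1/(2a_i)$, and let $\Pi$ be $S$ minus the union of the kept halfspaces. By general position, $\Pi$ is empty or a simple $d$-polytope. A light vertex $v$ is a vertex of $\Pi$ if all $h_i$ with $v$ on their boundary are kept and no $h_i$ containing $v$ is kept. These two events are independent. The first has probability at least $2^{-d}/a_{F(v)}$, where $a_{F(v)}$ is the product of the weights of the $d$ hyperplanes through $v$. The second has probability at least $1/2$, by the union bound. The number of light vertices is therefore at most
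\[
2^{d+1}\,\E\Big[\sum_{v\text{ vertex of }\Pi}a_{F(v)}\ \Big|\ g_1,\dots,g_M\Big].
\]

For $i\in[M]$, let $z_i=a_i^2$ if $h_i$ is kept and $z_i=0$ otherwise. Let $z_{M+1}=\dots=z_{M+d+1}=1$. The quantity $e_j$ of Lemma~\ref{lem:ubt} is at most $E_j$, the $j$-th elementary symmetric polynomial of the $z_i$. With respect to all of the randomness, including the sample, the $z_i$ are independent and $\sum_i\E[z_i]\le\Lambda$. Hence $\E[E_j]\le\Lambda^j$, and Cauchy--Schwarz gives $\E\big[\sqrt{E_jE_{j'}}\big]\le\Lambda^{(j+j')/2}$. The two parts of Lemma~\ref{lem:ubt} now give the two bounds.
\end{proof}

The second lemma is Haussler's argument \cite{Hau95,Mat99}. We include its proof in the form we need.

\begin{lemma}\label{lem:packing}
Let $Z$ be the number of distinct patterns of points of $Q$. If $\E[Z]\le s/2$, then some pair of distinct points of $Q$ crosses a random $g\sim\mu$ with probability at most $8d/(M+1)$.
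\end{lemma}
\begin{proof}
Let $\delta$ be the smallest crossing probability of a pair in $Q$. Draw one more group $g_0\sim\mu$, and consider the patterns with respect to $g_0,\dots,g_M$. Join two patterns that differ in exactly one coordinate. Let the value of this edge be the smaller of the numbers of points having the two patterns.

The set of patterns has VC-dimension at most $d$, since $d+1$ hyperplanes create fewer than $2^{d+1}$ cells. By \cite{HLW94}, a set $V$ of binary vectors of VC-dimension at most $d$ contains at most $d|V|$ pairs at Hamming distance one. Every nonempty subgraph of our graph thus has a vertex of degree at most $2d$. Deleting such vertices one at a time shows that the total value of the edges is at most $2ds$. By symmetry, the edges in coordinate $0$ have expected total value at most $2ds/(M+1)$.

Now condition on $g_1,\dots,g_M$, which divide $Q$ into $Z$ classes. If $g_0$ splits a class of size $l$ into parts of sizes $l'$ and $l-l'$, the class contributes the value $\min\{l',l-l'\}\ge l'(l-l')/l$ in coordinate $0$. The product $l'(l-l')$ counts the pairs in the class that cross $g_0$, so the expected contribution is at least $\delta(l-1)/2$. Summing over the classes and taking expectations,
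\[
\frac{\delta s}{4}\ \le\ \frac{\delta\,(s-\E[Z])}{2}\ \le\ \frac{2ds}{M+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allowance}]
If all weights are zero there is nothing to prove. Otherwise, normalize them to a distribution $\mu$. Let $\lambda\ge1$ be a constant to be fixed below.

Suppose first that $\tau<\lambda$. A uniformly random pair in $Q$ crosses $g$ with probability at most $2p_g\le2\lambda b(g)$, so $2\lambda b$ is feasible.

Otherwise, replace $(\tau,\sigma)$ by $(\tau/\lambda,\sigma/\lambda)$. This multiplies $b$ by at most $\lambda^2$. We may thus assume that $1\le\tau\le\sigma$ and $\tau\sigma^{d-1}\le s/\lambda^d$, with $\tau=\sigma$ if $d$ is even. Define
\[
a(g)=\min\{\tau,\ 1+\sigma\sqrt{p_g}\},\qquad\beta=\E_{g\sim\mu}[b(g)]>0,\qquad M=\lfloor1/(4\beta)\rfloor.
\]
Then $a(g)\in[1,\tau]$, and
\[
\frac{p_g}{a(g)}\le\frac{p_g}\tau+\frac{\sqrt{p_g}}\sigma\le b(g),
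\qquad\qquad
a(g)\le1+\sigma\sqrt{p_g}\le\sigma^2b(g).
\]
By the first inequality and Markov's inequality, the expected number of points of $Q$ that are not light is at most $sM\,\E[p_g/a(g)]\le sM\beta\le s/4$.

By the second inequality, $\Lambda\le d+1+\sigma^2/4\le(d+2)\sigma^2$. Lemma~\ref{lem:light} then bounds the expected number of patterns of light points by $O(\tau\sigma^{d-1})=O(s/\lambda^d)$. Here we use its first bound if $\tau=\sigma$, and its second bound otherwise. Choose $\lambda$ so that this is at most $s/4$.

It follows that $\E[Z]\le s/2$. By Lemma~\ref{lem:packing}, some pair in $Q$ crosses groups of total $\mu$-weight at most $8d/(M+1)\le32d\beta$. The theorem therefore holds with $C=32d\lambda^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}
\label{app:tradeoff}
\paragraph{Theorem~\ref{thm:tradeoff} restated.} Let $d$ be odd and $1\le\tau\le n^{1/d}$. There is a spanning path such that, for all groups $g$, we have $\crs(g)=O(\Phi_\tau(|g|))$ if $d\ge5$, and $\crs(g)=O(\Phi_\tau(|g|)\log n)$ if $d=3$.

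\begin{proof}
Let $\sigma=(n/\tau)^{1/(d-1)}$, so that $\Phi_\tau(k)=\min\{k,\ k/\tau+\sqrt{kn}/\sigma\}$. Set $\kappa=1/2$ if $d\ge5$ and $\kappa=0$ if $d=3$, and let $\rho=(1+\kappa)/(d-1)$. In round $s$, use Theorem~\ref{thm:allowance} with the parameters
\[
\tau_s=\min\{\tau(n/s)^\kappa,\ s^{1/d}\},\qquad\sigma_s=(s/\tau_s)^{1/(d-1)}.
\]
They satisfy $1\le\tau_s\le\sigma_s$, $\tau_s\sigma_s^{d-1}=s$, and $1/\sigma_s\le(n/s)^\rho/\sigma$.

Let $g$ have size $k$, so that $p_g\le k/s$ in round $s$. If $\tau_s=s^{1/d}$, then $\tau_s=\sigma_s$ and $p_g/\tau_s\le\sqrt{p_g}/\sigma_s$. Otherwise $p_g/\tau_s\le(k/(\tau s))(s/n)^\kappa$. In both cases,
\[
c_s(g)\ \le\ \frac Cs\left[\frac k\tau\Big(\frac sn\Big)^{\kappa}+\frac{2\sqrt{kn}}\sigma\Big(\frac sn\Big)^{1/2-\rho}+\frac n{\sigma^2}\Big(\frac sn\Big)^{1-2\rho}\right].
\]
Write $B=k/\tau+\sqrt{kn}/\sigma+n/\sigma^2$.

If $d\ge5$, all three exponents are at least $1/8$, so $\sum_sc_s(g)=O(B)$. Moreover, $B\ge n/\sigma^2\ge\sqrt n$, which absorbs the term $4\ln N$ in Theorem~\ref{thm:reduction}. The tree thus has $\crs(g)=O(B)$.

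If $d=3$, all three exponents are zero and $B\ge n/\sigma^2=\tau\ge1$. The tree thus has $\crs(g)=O(B\log n)$.

Finally, convert the tree to a path and apply \eqref{eq:path}. If $k\ge n/\sigma^2$, then $n/\sigma^2\le\sqrt{kn}/\sigma$, and so $\min\{k,B\}\le2\Phi_\tau(k)$. If $k<n/\sigma^2$, then $\sqrt{kn}/\sigma>k$, so $\Phi_\tau(k)=k$ and the bound $2k$ suffices.
\end{proof}

\end{document}
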